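# Optimal Anytime-Valid Tests When the Divergence to the Null Is Infinite

Claude

*Autonomous unpublished manuscript*

## Abstract

We study level-$\alpha$ power-one tests under alternatives $P$ whose minimum divergence $\gamma^*$ to a composite null is infinite. This happens, for example, when the null has bounded densities and the data lie on a set of lower dimension. The usual benchmark $\log(1/\alpha)/\gamma^*$ for the expected stopping time is then zero. We determine what replaces it, by comparing with an oracle that knows $P$ up to a rearrangement of dyadic cubes.

For nulls with bounded densities, a box-counting $e$-process matches this oracle under *every* such $P$, up to replacing $\alpha$ by $\alpha^{1+o(1)}$. We then treat compact convex nulls that are stable under histogram smoothing and need not be dominated. Under a counting condition on $P$, the optimal expected stopping time is asymptotic to $\log(1/\alpha)/\gamma_u$. Here $\gamma_u$ is $\mathrm{KL}_{\inf}$ computed on the maximal cubes of $P$-mass at most $u=1/\log(1/\alpha)$. One test attains this value without knowing $P$. For a Hölder null on $[0,1]^d$ and regular data of local dimension $s(\cdot)$, the value is
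$$\frac{(1+o(1))\log(1/\alpha)}{\mathbb E_P[d/s(X)-1]\,\log\log(1/\alpha)}.$$

## 1 Introduction

Suppose that $X_1,X_2,\dots$ are drawn i.i.d. from an unknown $P$, and that we wish to test $H_0:P\in\mathcal P_0$. A level-$\alpha$ test is a stopping time $\tau_\alpha\ge1$, at which we reject, with $\mathbb P_Q(\tau_\alpha<\infty)\le\alpha$ for all $Q\in\mathcal P_0$. The cost of rejecting under $P$ is governed by
$$\gamma^*\equiv\gamma^*(P,\mathcal P_0)=\inf_{Q\in\mathcal P_0}d_{\rm KL}(P\parallel Q).$$
Shekhar (2025) constructs tests with $\mathbb E_P[\tau_\alpha]\sim\log(1/\alpha)/\gamma^*$ as $\alpha\downarrow0$. His main example is a Hölder ball of densities, and he proposes a GAN-style version of the method for data such as images.

Such data are commonly modeled as lying on a low-dimensional set, which makes their relative entropy to any density infinite (Arjovsky and Bottou, 2017). This leads to the question of the present paper: *how many observations does an optimal test need when $\gamma^*=\infty$, and which test is optimal?*

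Section 1.1 makes the question precise, and Section 1.2 places the answer among earlier results. Section 2 treats nulls with bounded densities. Section 3 treats general nulls, works out a fractal example and comments on implementation. Section 4 concludes. Proofs are in the appendix.

### 1.1 Preliminaries

We write $L=\log(1/\alpha)$. Limits are taken as $\alpha\downarrow0$ with $P$ and $\mathcal P_0$ fixed. Tests may use an independent random seed. The standard lower bound is the following (see Agrawal and Ramdas, 2025).

**Fact 1 (Lower Bound).** If $\gamma^*>0$, every level-$\alpha$ test satisfies $\mathbb E_P[\tau_\alpha]\ge L/\gamma^*$.

We identify a point of $[0,1]^d$ with its sequence of binary digit vectors. Thus the alphabet is $\mathcal X=\{1,\dots,b\}^{\mathbb N}$, with $b=2^d$ and the product topology. We use the following notation.

- A *cube of level $j$* is the set of sequences with a given prefix of length $j$. These cubes form the partition $\mathcal D_j$, and $I_j(x)$ is the one containing $x$.
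- $\mu$ is the uniform distribution, and $\lambda=\log b$.
- $\Delta(x,y)$ is the length of the longest common prefix of $x$ and $y$.

When $\gamma^*=\infty$, we cannot compete with an oracle that knows $P$. If the null has densities and $P$ is singular, that oracle rejects after one observation, because it knows a Lebesgue null set carrying $P$. We therefore tell the oracle how concentrated $P$ is at every scale, but not where the mass sits.

**Definition 1 (Optimality up to Rearrangement).** A *rearrangement* is a bijection $g$ of $\mathcal X$ that preserves $\Delta$. It is specified by one permutation of the $b$ children of each cube. Rearrangements form a compact group $\mathcal G$, whose Haar measure draws these permutations independently and uniformly. Write $gP$ for the image of $P$ under $g$.

Given closed subgroups $\mathcal G_\alpha\subset\mathcal G$, level-$\alpha$ tests $\langle\tau_\alpha\rangle$ are *optimal at $P$ relative to $\mathcal G_\alpha$* if
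$$\sup_{g\in\mathcal G_\alpha}\mathbb E_{gP}[\tau_\alpha]\le(1+o(1))\inf_{\tau'}\sup_{g\in\mathcal G_\alpha}\mathbb E_{gP}[\tau'].$$
The infimum is over all level-$\alpha$ tests, including those designed for $P$.

Rearrangements preserve $\mu$, the relative entropy to $\mu$, and the list of cube masses at each level. The trivial subgroup gives the usual pointwise notion of optimality. In our lower bounds, $gP$ almost surely gives no mass to points with two binary expansions, so these bounds apply equally to data in $[0,1]^d$.

### 1.2 Related Work and Overview of Our Results

Shekhar (2025) proves that the universal inference $e$-process of Wasserman et al. (2020) is first-order optimal on finite alphabets. On general alphabets he uses a Donsker–Varadhan (DV) $e$-process, under assumptions that force $\gamma^*<\infty$.

The first-order theory has since been extended considerably. Ram and Ramdas (2026a) construct, for any weakly compact null, an $e$-process whose growth rate is $\gamma^*$, with the value $+\infty$ allowed. Ram and Ramdas (2026b) identify the optimal growth rate for arbitrary nulls. Ramdas (2026a) and Degenne and Serré (2026) show that this rate also governs expected stopping times, and study when one procedure attains it. These results are on the scale of $L$. With an infinite rate they yield at most $\mathbb E_P[\tau_\alpha]=o(L)$. We know of no earlier work that identifies the correct order.

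The closest quantitative result is for fixed sample sizes. Kim et al. (2019) use travelling-salesman paths to distinguish manifolds of dimensions $s<t$ with error $C^n n^{-(t/s-1)n}$. Their lower bound does not match this rate. The exponent $t/s-1$ reappears in Section 3.1, as a special case of a formula that is sharp in the sense of Definition 1.

Several of our ingredients are borrowed.

- Competing with an oracle that knows a distribution up to relabeling comes from the discrete setting (Acharya et al., 2011; Orlitsky and Suresh, 2015; Valiant and Valiant, 2016).
- Our box-counting statistic is a dyadic relative of the entropy estimator of Kozachenko and Leonenko (1987). We calibrate it with the power calibrators discussed by Vovk and Wang (2021). Hao and Chan (2026) build anytime-valid tests from spacings.
- The weights on partitions follow Willems et al. (1995). Ramdas (2026b) mixes universal inference processes over partitions for two-sample testing.

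**Overview of our results.** Theorem 2.1 covers nulls with bounded densities and puts no regularity condition on $P$. Its key step is a pathwise inequality: for every $P$, the log-likelihood ratio of a randomly rearranged sample is at most a box-counting statistic plus $O(n)$. When $\gamma^*=\infty$, evidence grows superlinearly, so an $O(n)$ error is negligible.

Theorem 3.1 covers general nulls. It shows that the formula $L/\gamma^*$ survives if $\gamma^*$ is computed at the resolution $1/L$. The lower bound holds even against an oracle that knows the location and mass of every cell at that resolution. Proposition 1 evaluates the formula for fractal alternatives.

## 2 Bounded Density Case

We begin with a condition that holds for the Hölder null of Shekhar (2025), whose densities lie between two positive constants.

**Assumption 1.** There are $0<c_0\le1\le C_0<\infty$ such that every $Q\in\mathcal P_0$ satisfies $Q\le C_0\mu$, and some $Q_0\in\mathcal P_0$ satisfies $Q_0\ge c_0\mu$.

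Under this assumption, $\gamma^*=\infty$ if and only if $d_{\rm KL}(P\parallel\mu)=\infty$.

**Construction of the test.** Let $K_{n,j}$ be the number of level-$j$ cubes occupied by $X_1,\dots,X_n$. For $h\in\mathbb N\cup\{\infty\}$, define
$$S_n^h=\lambda\sum_{j=1}^h(n-K_{n,j})-\log n!,\qquad S_n=S_n^\infty .$$
Put $D_1=0$ and $D_n=\max_{i<n}\Delta(X_i,X_n)$. The point $X_n$ occupies a new level-$j$ cube exactly when $D_n<j$. Hence
$$S_n^h=\sum_{i=1}^n\big(\lambda\,(D_i\wedge h)-\log i\big).\tag{1}$$
The $i$th term is large when $X_i$ falls much closer to an earlier point than a uniform draw would. Our test is
$$\tau_\alpha=\inf\{n\ge1:W_n\ge1/\alpha\},\qquad W_n=\sum_{m\ge2}\frac{1}{m(m-1)}\,\frac{e^{(1-1/m)S_n}}{(C_0m)^n}.\tag{2}$$
Each summand has the DV form, with a predictable nearest-neighbor test function. The law of $\tau_\alpha$ is the same under $P$ and under $gP$.

The role of $L/\gamma^*$ is played by
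$$N_\alpha=\min\{n\ge1:\mathbb E_P[S_n^h]\ge L\},\qquad h=\lceil L/\lambda\rceil .$$
This is an explicit function of the cube masses, since $\mathbb E_P[K_{n,j}]=\sum_{I\in\mathcal D_j}\big(1-(1-P(I))^n\big)$.

**Theorem 2.1.** *Under Assumption 1, the test (2) has level $\alpha$. Let $P$ be any distribution with $\gamma^*=\infty$, and let $\langle\tau'_\alpha\rangle$ be any level-$\alpha$ tests.*

*(a) Fix $\varepsilon\in(0,1/2)$. For all $g\in\mathcal G$ outside a set of Haar measure at most $\alpha^{\varepsilon/4}$,*
$$\mathbb E_{gP}[\tau'_\alpha]\ \ge\ \mathbb E_{gP}\big[\tau_{\alpha^{1-2\varepsilon}}\big]-o(1),$$
*where the $o(1)$ term depends on neither $g$ nor $\langle\tau'_\alpha\rangle$.*

*(b) We have $N_\alpha=o(L)$, and*
$$\mathbb E_P[\tau_\alpha]\le(16+o(1))N_\alpha,\qquad\int_{\mathcal G}\mathbb E_{gP}[\tau'_\alpha]\,dg\ge\big(\tfrac12-o(1)\big)N_\alpha .$$

*(c) If $\mathbb E_P[\Delta(X_1,X_2)^2]<\infty$, both constants in (b) can be replaced by $1$. In particular, $\langle\tau_\alpha\rangle$ is optimal at $P$ relative to $\mathcal G$.*

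The proof is in Appendix B. For Euclidean data, the condition in (c) holds whenever $\mathbb E_P[\log^2\|X_1-X_2\|]<\infty$.

**Remark 1.** Suppose that $\tau'_\alpha$ increases as $\alpha$ decreases, as it does for any thresholded $e$-process. Apply the Borel–Cantelli lemma to (a) along $\alpha=e^{-k}$. For almost every *fixed* $g$ and every $\eta\in(0,1)$, this gives $\mathbb E_{gP}[\tau'_\alpha]\ge\mathbb E_{gP}[\tau_{\alpha^{1-\eta}}]-o(1)$.

**Remark 2.** Every exponent in $(0,1)$ other than $1/2$ arises from the following simple family. Let the digits be independent, each either uniform or constant, so that the number of level-$j$ cubes of positive mass is of order $j^\theta$. Then $\mathbb E_P[n-K_{n,j}]\asymp\min\{n,n^2j^{-\theta}\}$ for $n\ge2$. Summing over $j\le h$ gives $N_\alpha\asymp L^{\theta/2}$ for $0<\theta<1$, and $N_\alpha\asymp L^{\theta/(\theta+1)}$ for $\theta>1$.

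## 3 Extension to General Nulls

The null class does not appear in $N_\alpha$, because a bounded density ratio changes the evidence by only $O(n)$. Nulls with unbounded densities or singular members do affect the answer. We now describe how.

A *partition* $\Pi$ is a finite partition of $\mathcal X$ into cubes, possibly of different levels. We call these cubes its cells, and write $\Pi(x)$ for the cell containing $x$. Define
$$Q^\Pi=\sum_{I\in\Pi}Q(I)\,\mu(\cdot\mid I),\qquad\gamma(\Pi)=\inf_{Q\in\mathcal P_0}\sum_{I\in\Pi}P(I)\log\frac{P(I)}{Q(I)} .$$

**Assumption 2.**

- **(A1): Null Class.** $\mathcal P_0$ is nonempty, convex and weakly compact.
- **(A2): Stability under Smoothing.** There is $C_1\ge1$ such that, for every $Q\in\mathcal P_0$ and every partition $\Pi$, some $Q'\in\mathcal P_0$ satisfies $Q^\Pi\le C_1Q'$.
- **(A3): Few Heavy Cubes.** There is $C_P<\infty$ such that, for all $u\in(0,1)$, at most $C_P/u$ cubes (of all levels together) have $P(I)>u$.

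Under (A3), the maximal cubes of $P$-mass at most $u$ form a partition $\Pi_u$. It has at most $bC_P/u$ cells, each of level at most $C_P/u$. We write
$$\gamma_u=\gamma(\Pi_u),\qquad J_\alpha=\frac{L}{\gamma_{1/L}} .$$

**Definition 2 (Partition $e$-process).** Let $\mathrm{KT}_\Pi(X^n)$ be the probability of the labels $\Pi(X_1),\dots,\Pi(X_n)$ under the $\mathrm{Dirichlet}(1/2,\dots,1/2)$ mixture. Set
$$\overline W_n=\sum_\Pi4^{-|\Pi|}\frac{\mathrm{KT}_\Pi(X^n)}{\sup_{Q\in\mathcal P_0}\prod_{i\le n}Q(\Pi(X_i))},\qquad\bar\tau_\alpha=\inf\{n\ge1:\overline W_n\ge1/\alpha\}.$$

Each ratio is the finite-alphabet $e$-process analyzed by Shekhar (2025).

**Theorem 3.1.** *Under (A1) and (A2), $\bar\tau_\alpha$ has level $\alpha$. If $0<\gamma^*<\infty$, then $\mathbb E_P[\bar\tau_\alpha]\sim L/\gamma^*$.*

*Suppose instead that $\gamma^*=\infty$ and that (A3) holds. Let $\mathcal G_\alpha$ be the group of rearrangements that map each cell of $\Pi_{1/L}$ onto itself. Then*
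$$\sup_{g\in\mathcal G_\alpha}\mathbb E_{gP}[\bar\tau_\alpha]\le(1+o(1))J_\alpha,\qquad\int_{\mathcal G_\alpha}\mathbb E_{gP}[\tau'_\alpha]\,dg\ge(1-o(1))J_\alpha$$
*for all level-$\alpha$ tests $\langle\tau'_\alpha\rangle$. Hence $\langle\bar\tau_\alpha\rangle$ is optimal at $P$ relative to $\mathcal G_\alpha$.*

The proof is in Appendix C. The finite case is of the kind already known, and we include it to show that one test serves both regimes.

**Remark 3.** The resolution $1/L$ has a simple explanation. Learning the masses of $\delta L$ cells costs $O(\delta L)$ nats, which is affordable for small $\delta$. Cells of mass at most $1/L$ are rarely visited twice before the test stops, so their internal structure cannot be exploited.

**Remark 4.** The bound $o(L)$ cannot be improved in general. Let the digits be independent and uniform, except at an infinite set of nonadjacent levels where they are constant. Then (A3) holds with $C_P=4$. Under Assumption 1, $\gamma_u$ equals $\lambda$ times the number of constant levels up to the level of the positive-mass cells of $\Pi_u$, plus $O(1)$. It can therefore diverge as slowly as we please.

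### 3.1 A Fractal Example

**Definition 3.** We call $P$ *regular* if the following hold:

- $P$ satisfies (A3);
- $P(I)\le C'2^{-aj}$ for all $j$ and $I\in\mathcal D_j$, for some $a,C'>0$;
- the local dimension $s(x)=\lim_j-j^{-1}\log_2P(I_j(x))$ exists and is finite $P$-almost everywhere.

An Ahlfors $s$-regular measure on $[0,1]^d$, with $s>0$, is regular. Indeed, it charges $O(2^{sj})$ cubes of level $j$, each with mass $O(2^{-sj})$. This gives the first two properties, and Borel–Cantelli gives $s(x)=s$. Finite mixtures of such measures with disjoint supports are also regular.

We consider two further nulls. For $0<t\le d$, $C\ge2$ and $r>0$, let
$$\mathcal P_0^{\rm Fr}=\{Q:Q(I)\le C2^{-tj}\ \text{for all } j \text{ and } I\in\mathcal D_j\},\qquad\mathcal P_0^{\rm Ent}=\{Q:d_{\rm KL}(Q\parallel\mu)\le r\}.$$
The Frostman class $\mathcal P_0^{\rm Fr}$ is a quantitative form of the hypothesis that the data have dimension at least $t$. It is undominated when $t<d$. Both classes satisfy (A1), and (A2) with $C_1=1$. The Hölder null satisfies (A1), and (A2) with $C_1=C_0/c_0$.

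**Proposition 1.** *Let $P$ be regular, and put $\kappa_t=\mathbb E_P[(t/s(X)-1)_+]$. In each of the following cases $\gamma^*=\infty$, and the optimal time $J_\alpha$ of Theorem 3.1 is as stated.*

| Null | Condition | $J_\alpha\sim$ |
|---|---|---|
| Hölder null, or any null satisfying Assumption 1 and (A1) | $\kappa_d>0$ | $L/(\kappa_d\log L)$ |
| $\mathcal P_0^{\rm Fr}$ | $\kappa_t>0$ | $L/(\kappa_t\log L)$ |
| $\mathcal P_0^{\rm Ent}$ | $s(X)<d$ a.s. | $L/\log\log L$ |

The proof is in Appendix D. For the Hölder null, the answer depends on $P$ only through the harmonic mean of its local dimension. The smoothness parameters play no role. For the entropy ball, neither the dimension nor the radius enters.

### 3.2 Practical Aspects

By (1), updating $S_n$ takes one insertion into a prefix tree, with no optimization over the null. Each term of $\overline W_n$ requires a finite-dimensional concave maximization. Dropping terms from either mixture preserves the level, even if the terms are chosen after seeing the data. We do not give an efficient search over partitions.

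When both sets of assumptions on the null hold, one can use $(W_n+\overline W_n)/2$. This raises the threshold by $\log2$, which the proofs of all our upper bounds absorb.

## 4 Conclusion

When $\gamma^*=\infty$, the cost of testing is set by the part of the divergence that is visible at the resolution of the sample. For bounded-density nulls, box counting captures this part under every alternative. For general nulls, universal inference mixed over partitions captures it under (A3).

Two limitations remain. We do not know how to remove (A3) for general nulls. Also, our lower bounds concern rearrangements, so they do not exclude faster tests for families that rearrangements destroy, such as distributions on affine subspaces.

## References

- J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and S. Pan (2011). Competitive closeness testing. *COLT*.
- S. Agrawal and A. Ramdas (2025). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv preprint.
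- M. Arjovsky and L. Bottou (2017). Towards principled methods for training generative adversarial networks. *ICLR*.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- R. Degenne and G. Serré (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- Y. Hao and K. W. Chan (2026). Anytime-valid goodness-of-fit test by $e$-spacings. arXiv:2611.23775.
- J. Kim, A. Rinaldo and L. Wasserman (2019). Minimax rates for estimating the dimension of a manifold. *Journal of Computational Geometry*. arXiv:1605.01011.
- L. Kozachenko and N. Leonenko (1987). Sample estimate of the entropy of a random vector. *Problems of Information Transmission*.
- R. Krichevsky and V. Trofimov (1981). The performance of universal encoding. *IEEE Transactions on Information Theory*.
- J. Q. Li (1999). *Estimation of Mixture Models*. PhD thesis, Yale University.
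- A. Orlitsky and A. T. Suresh (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS*.
- Y. Polyanskiy and Y. Wu (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.
- A. Ram and A. Ramdas (2026a). Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.
- A. Ram and A. Ramdas (2026b). The optimal betting wealth growth rate. arXiv:2604.25280.
- A. Ramdas (2026a). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.
- A. Ramdas (2026b). Log-optimal two-sample testing by betting. arXiv:2611.19062.
- S. Shekhar (2025). Optimal anytime-valid tests for composite nulls. arXiv:2512.20039.
- G. Valiant and P. Valiant (2016). Instance optimal learning of discrete distributions. *STOC*.
- V. Vovk and R. Wang (2021). E-values: calibration, combination and applications. *Annals of Statistics*.
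- L. Wasserman, A. Ramdas and S. Balakrishnan (2020). Universal inference. *PNAS*.
- F. Willems, Y. Shtarkov and T. Tjalkens (1995). The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*.

## Appendix A Additional Background

Besides Wald's identity and the inequalities of Ville and Hoeffding, we use three standard facts.

**Fact 2 (Relative entropy; see Polyanskiy and Wu, 2025).** The relative entropy between the restrictions of $P$ and $Q$ to $\mathcal D_j$ increases to $d_{\rm KL}(P\parallel Q)$ as $j\to\infty$. On any measurable space, every event $E$ satisfies
$$d_{\rm KL}(P\parallel Q)\ge P(E)\log(1/Q(E))-\log2 .$$

**Fact 3 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** Let $F$ be a square-integrable function of independent $X_1,\dots,X_n$. If each $F_i$ is a square-integrable function of the variables other than $X_i$, then $\mathrm{Var}(F)\le\sum_i\mathbb E[(F-F_i)^2]$.

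**Fact 4 (Krichevsky and Trofimov, 1981).** On an alphabet of size $m$, let $\mathrm{ML}_n$ be the unrestricted maximum likelihood of $n$ labels. Then $\log(\mathrm{ML}_n/\mathrm{KT})\le\frac{m-1}2\log n+C_m$, for a constant $C_m$.

## Appendix B Proof of Theorem 2.1 (Bounded Densities)

The proof uses Lemmas 1–3 of Appendix E. Let $\sigma(t)=\inf\{n\ge1:S_n\ge t\}$. Its law is the same under $P$ and under $gP$. We compare both $\tau_\alpha$ and $\tau'_\alpha$ with $\sigma$, and then estimate $\sigma$.

**Level.** Fix $Q\in\mathcal P_0$ and $y\ge1$. The event $\{b^{D_n}/n>y\}$ requires $X_n$ to lie in one of at most $n-1$ cubes determined by the past. Each has $\mu$-measure less than $1/(ny)$. So the event has conditional probability at most $C_0/y$. With $\theta=1-1/m$,
$$\mathbb E_Q\big[(b^{D_n}/n)^\theta\mid X^{n-1}\big]\le\int_0^\infty\theta y^{\theta-1}\min\{1,C_0/y\}\,dy=\frac{C_0^\theta}{1-\theta}\le C_0m .$$
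By (1), $W_n$ is a nonnegative supermartingale with $W_0=1$. Ville's inequality gives the level.

**Long runs are negligible.** Fix $\delta>0$. The term $m=2$ gives $\log W_n\ge S_n/2-n\log(2C_0)-\log2$. Hence, for a large constant $K$ and all $n\ge\delta L/2$, the event $\{S_n\ge Kn\}$ implies both $\tau_\alpha\le n$ and $\sigma(2L)\le n$. By Lemma 2(iii),
$$\mathbb E_P[\rho\,\mathbf 1_{\rho>\delta L}]\to0\quad\text{for }\rho=\tau_\alpha\text{ and for }\rho=\sigma(t),\ t\le2L.\tag{3}$$

**Upper comparison.** Fix $\varepsilon\in(0,1/2]$. Choose $m$ with $(1-1/m)(1+\varepsilon)\ge1+\varepsilon/2$, and put $\delta=\varepsilon/(4\log(C_0m))$. If $n=\sigma((1+\varepsilon)L)\le\delta L$, then for large $L$,
$$\log W_n\ge(1+\varepsilon/4)L-2\log m\ge L .$$
Thus $\tau_\alpha\le\sigma((1+\varepsilon)L)+\tau_\alpha\mathbf 1_{\tau_\alpha>\delta L}$. By (3),
$$\mathbb E_P[\tau_\alpha]\le\mathbb E_P[\sigma((1+\varepsilon)L)]+o(1).\tag{4}$$

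**Lower comparison.** Now put $\delta=\varepsilon/(2\log(b^2/c_0))$ and $\sigma=\sigma((1-\varepsilon)L)$. Let $F=\{\tau'_\alpha<\sigma,\ \tau'_\alpha\le\delta L\}$.

On $F\cap\{\tau'_\alpha=n\}$ we have $S_n<(1-\varepsilon)L$. In particular, the first $n$ points are distinct. Lemma 1 and $\mu\le Q_0/c_0$ give
$$\int\mathbb P_{gP}(F)\,dg\le\sum_{n\le\delta L}(b^2/c_0)^ne^{(1-\varepsilon)L}\,\mathbb P_{Q_0}(\tau'_\alpha=n)\le\alpha^{\varepsilon/2}.\tag{5}$$
Since $\tau'_\alpha\ge\min\{\sigma,\delta L\}-\delta L\mathbf 1_F$, equation (3) yields
$$\mathbb E_{gP}[\tau'_\alpha]\ge\mathbb E_P[\sigma((1-\varepsilon)L)]-o(1)-\delta L\,\mathbb P_{gP}(F).\tag{6}$$
By (5), the last term has Haar average $o(1)$.

**Part (a).** By (5) and Markov's inequality, $\mathbb P_{gP}(F)\le\alpha^{\varepsilon/4}$ outside a set of measure at most $\alpha^{\varepsilon/4}$. Combine (6) with (4) at level $\alpha^{1-2\varepsilon}$, using $(1+\varepsilon)(1-2\varepsilon)\le1-\varepsilon$.

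**Part (b).** Write $N=N_\alpha$, $Y_n=S_n^h$ and $\Gamma_n=\mathbb E_P[Y_n]$, with $h=\lceil L/\lambda\rceil$. Since $\Gamma_1=0$, we have $N\ge2$. Also $n\le b^h$ whenever $n\le L$.

Fix $\delta>0$. In the notation of Lemma 2, choose $j$ with $H_j(P)\ge3\lambda+2/\delta$. Lemma 2(i) and Jensen's inequality give $\Gamma_{\lceil\delta L\rceil}\ge L$ for large $L$. Hence $N=o(L)$.

Now use Lemma 3(i), together with $\Gamma_{N-1}<L\le\Gamma_N$ and $L/N\to\infty$. Uniformly in $n$,
$$\Gamma_n\ge(1-o(1))\frac{nL}{N}\quad(N\le n\le L),\qquad\Gamma_n\le\frac{nL}{N-1}+N\quad(n\le N-1).\tag{7}$$
The second bound uses $x(1+\log(1/x))\le1$ for $0<x\le1$.

For the upper bound, take $n=8N$. Then $\Gamma_n\ge(8-o(1))L$, and Lemma 3(ii) gives $\mathrm{Var}(Y_n)\le(2+o(1))L\Gamma_n$. By Chebyshev's inequality,
$$\mathbb P_P(Y_n<2L)\le\frac{(2+o(1))L\Gamma_n}{(\Gamma_n-2L)^2}\le\frac49+o(1).$$
Split the stream into blocks of length $n$. Let $R$ be the index of the first block whose own statistic $S^h$ is at least $2L$. Then $\mathbb E_P[R]\le2$ for large $L$.

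If $Rn\le L/(8\lambda)$, then Lemma 2(ii) with $h=\infty$ gives $S_{Rn}\ge3L/2$. Therefore $\min\{\sigma(3L/2),L/(8\lambda)\}\le Rn$. By (3) and (4), $\mathbb E_P[\tau_\alpha]\le16N+o(1)$.

For the lower bound, we claim that for $t\le L$ and $n\le L$,
$$\{\sigma(t)\le n\}\subset\{Y_n\ge t-5\lambda n\}.\tag{8}$$
If $D_i\le h$ for all $i\le n$, apply Lemma 2(ii) to the first $\sigma(t)$ points. Otherwise some pair of points has $\Delta>h$. The statistic $S^h$ of that pair is $\lambda h-\log2\ge t-\lambda$, and we apply Lemma 2(ii) to the pair. This proves (8).

By Lemma 2(i), $Y_n+3\lambda n\ge0$. Markov's inequality, (7) and (8) give, uniformly in $n\le N-1$,
$$\mathbb P_P\big(\sigma((1-\varepsilon)L)\le n\big)\le\frac{n}{(1-\varepsilon)(N-1)}+o(1).$$
Summing the complementary probabilities over $0\le n\le N-1$ gives
$$\mathbb E_P[\sigma((1-\varepsilon)L)]\ge N\Big(1-\frac1{2(1-\varepsilon)}-o(1)\Big).$$
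Integrate (6) and let $\varepsilon\downarrow0$.

**Part (c).** Now $\mathrm{Var}(Y_n)=O(n^2)$ by Lemma 3(ii). Also $\Gamma_n\le\lambda n^2\mathbb E_P[\Delta(X_1,X_2)]$, so $N\to\infty$. Fix $\varepsilon\in(0,1/2)$.

For $(1+2\varepsilon)N\le n\le L$ and large $L$, (7) gives $\Gamma_n-(1+\varepsilon)L\ge\varepsilon nL/(4N)$. Since $S_n\ge Y_n$, Chebyshev's inequality shows that $\mathbb P_P(\sigma((1+\varepsilon)L)>n)=O(N^2/L^2)$, uniformly in this range. These probabilities sum to $O(N^2/L)=o(N)$. By (3) and (4),
$$\mathbb E_P[\tau_\alpha]\le(1+2\varepsilon+o(1))N .$$

For $n=\lfloor(1-2\varepsilon)N\rfloor$, (7) gives $\Gamma_n\le(1-2\varepsilon+o(1))L$. By (8) and Chebyshev's inequality, $\mathbb P_P(\sigma((1-\varepsilon)L)\le n)\to0$. Integrating (6) gives the lower bound $(1-2\varepsilon-o(1))N$. Let $\varepsilon\downarrow0$. $\square$

## Appendix C Proof of Theorem 3.1 (General Nulls)

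**Level.** A partition is the set of leaves of a full $b$-ary tree with fewer than $2|\Pi|$ nodes. Recording in preorder whether each node is a leaf gives a prefix code. Hence $\sum_\Pi4^{-|\Pi|}\le1$.

Fix $Q\in\mathcal P_0$, and replace each supremum in $\overline W_n$ by its value at $Q$. This bounds $\overline W_n$ by a nonnegative $Q$-supermartingale that starts at most at $1$. Ville's inequality applies.

**A bound for one partition.** By (A2) with the trivial partition, some $Q_0\in\mathcal P_0$ satisfies $\mu\le C_1Q_0$. So $\gamma(\Pi)<\infty$. By (A1), the infimum defining $\gamma(\Pi)$ is attained at some $Q^*$.

Put $f(I)=\log(P(I)/Q^*(I))$ on cells of positive $P$-mass, and $e^{f(I)}=0$ on the other cells. Differentiating along the segment from $Q^*$ to any $Q\in\mathcal P_0$ gives the usual projection inequality (Li, 1999):
$$\sum_{I\in\Pi}Q(I)e^{f(I)}\le1 .$$
This has two consequences. First, taking $Q=Q_0$ shows that $f\le\log C_1+\lambda\ell(\Pi)$, where $\ell(\Pi)$ is the largest level of a cell. Second, $Qe^f$ is a sub-probability vector, so
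$$\prod_{i\le n}Q(\Pi(X_i))\,e^{f(\Pi(X_i))}\le\mathrm{ML}_n\qquad\text{for all }Q\in\mathcal P_0 .$$

Suppose that $\log(\mathrm{ML}_n/\mathrm{KT}_\Pi)\le an+c$ for all $n$, where $0\le a<\gamma(\Pi)$ and $c\ge0$. Then, almost surely,
$$\log\overline W_n\ge\sum_{i\le n}\big(f(\Pi(X_i))-a\big)-c-|\Pi|\log4 .$$
The increments are i.i.d. and bounded, with mean $\gamma(\Pi)-a$. Wald's identity gives
$$\mathbb E_P[\bar\tau_\alpha]\le\frac{L+c+|\Pi|\log4+\log C_1+\lambda\ell(\Pi)}{\gamma(\Pi)-a}.\tag{9}$$
The same bound holds under every distribution that agrees with $P$ on $\Pi$.

**The finite case.** We first show that $\gamma(\mathcal D_j)\uparrow\gamma^*$. The limit $\bar\gamma$ is at most $\gamma^*$, so suppose that $\bar\gamma<\infty$. Consider the set of $Q\in\mathcal P_0$ whose divergence from $P$ on $\mathcal D_j$ is at most $\bar\gamma$. These sets are nonempty, compact and decreasing in $j$. By Fact 2, a common point satisfies $d_{\rm KL}(P\parallel Q)\le\bar\gamma$. Hence $\bar\gamma=\gamma^*$.

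By Fact 4, (9) applies to $\Pi=\mathcal D_j$ with any small $a>0$ and some $c=c(a,j)$. Let $\alpha\downarrow0$, then $a\downarrow0$, then $j\to\infty$. Together with Fact 1, this proves the claim for $0<\gamma^*<\infty$.

From now on, assume $\gamma^*=\infty$ and (A3).

**Changing the resolution.** Suppose that $u$ is smaller than every positive mass in $\mathcal D_j$. Then each positive-mass cell of $\Pi_u$ lies in a level-$j$ cube, so $\gamma_u\ge\gamma(\mathcal D_j)$ by the log-sum inequality. Hence $\gamma_u\to\infty$ as $u\downarrow0$.

Next, for $u<v<1$,
$$\gamma_u\le\gamma_v+\log C_1+\lambda C_Pv/u.\tag{10}$$
To see this, let $Q$ attain $\gamma_v$, and take $Q'\in\mathcal P_0$ with $Q^{\Pi_v}\le C_1Q'$. If a positive-mass cell $I\in\Pi_u$ lies $k$ levels below $I'\in\Pi_v$, then
$$\frac{P(I)}{Q'(I)}\le C_1b^k\,\frac{P(I')}{Q(I')}.$$
The $P$-average of $k$ is the total mass of the cubes whose mass lies in $(u,v]$. By (A3), this is at most $C_Pv/u$. Taking logarithms and averaging proves (10).

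**Upper bound.** For a partition with $m$ cells and cell counts $n_I$,
$$\mathrm{KT}_\Pi=\frac{\prod_I\prod_{k=0}^{n_I-1}(k+\frac12)}{\prod_{k=0}^{n-1}(k+\frac m2)}\ge2^{-n}\,\frac{\prod_In_I!}{n!}\binom{n+m-1}{n}^{-1}\ge2^{-2n-m}\,\mathrm{ML}_n .$$
The last step uses the fact that a multinomial probability is at most $1$. So (9) applies with $a=\log4$ and $c=m\log2$.

Fix $\delta\in(0,1)$, and take $\Pi=\Pi_v$ with $v=1/(\delta L)$. Then $|\Pi|\le bC_P\delta L$ and $\ell(\Pi)\le C_P\delta L$. By (10), $\gamma_v\ge\gamma_{1/L}-O(1)$.

This partition is coarser than $\Pi_{1/L}$, so every $gP$ with $g\in\mathcal G_\alpha$ agrees with $P$ on it. Therefore
$$\sup_{g\in\mathcal G_\alpha}\mathbb E_{gP}[\bar\tau_\alpha]\le\big(1+(b\log8+\lambda)C_P\delta+o(1)\big)J_\alpha .$$
Let $\delta\downarrow0$.

**Lower bound.** Put $u=1/L$ and $\Pi=\Pi_u$. Let $Q$ attain $\gamma_u$, and take $Q'\in\mathcal P_0$ with $Q^\Pi\le C_1Q'$. Let $\mathbb M=\int_{\mathcal G_\alpha}\mathbb P_{gP}\,dg$, and let $M_n$ be the law of the first $n$ observations under $\mathbb M$.

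Each cell is a copy of $\mathcal X$, and Haar measure on $\mathcal G_\alpha$ rearranges the cells independently. Under $\mathbb M$, the label $I_i=\Pi(X_i)$ has law $(P(I))_{I\in\Pi}$. It is independent of the seed and of the earlier observations. By (A3), $P$ has no atoms, so the observations are almost surely distinct.

Condition on the labels and apply Lemma 1 in each cell, discarding the factorial. This shows that the density of $M_n$ with respect to $(P^\Pi)^n$ is at most $b^{2n+V_n}$, where
$$V_n=\sum_{i<k\le n}\big(\Delta(X_i,X_k)-\mathrm{level}(I_i)\big)_+ .$$
Consequently,
$$\log\frac{dM_n}{d(Q')^n}\le\sum_{i\le n}\Big(\log\frac{P(I_i)}{Q(I_i)}+\log(C_1b^2)\Big)+\lambda V_n .\tag{11}$$

The process $V_n$ is nondecreasing, and its law is the same under $\mathbb M$ and under $P$. Each summand is at most the number of cubes of mass at most $u$ that contain both points. By (A3),
$$\mathbb E_{\mathbb M}[V_n]\le\frac{n^2}2\sum_{I:\,P(I)\le u}P(I)^2\le\frac{n^2}2\int_0^u2w\,\frac{C_P}{w}\,dw=C_Pn^2u .$$

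We may assume that $\mathbb E_{\mathbb M}[\tau'_\alpha]\le J_\alpha$, since otherwise there is nothing to prove. Fix $\delta>0$, and let $n_0=\lfloor\delta L\rfloor$ and $\rho=\tau'_\alpha\wedge n_0$. Since $J_\alpha=o(L)$, the event $\{\tau'_\alpha\le n_0\}$ has $\mathbb M$-probability $1-o(1)$. Its $Q'$-probability is at most $\alpha$.

Apply Fact 2 to this event in the experiment stopped at $\rho$. Then apply (11) and Wald's identity. We obtain
$$(1-o(1))L-\log2\le\mathbb E_{\mathbb M}[\rho]\,\big(\gamma_u+\log(C_1b^2)\big)+\lambda C_P\delta^2L .$$
Since $\gamma_u\to\infty$, it follows that $\mathbb E_{\mathbb M}[\tau'_\alpha]\ge(1-\lambda C_P\delta^2-o(1))J_\alpha$. Let $\delta\downarrow0$. $\square$

## Appendix D Proof of Proposition 1 (Fractal Alternatives)

It suffices to find the asymptotics of $\gamma_u$ as $u\downarrow0$. In each case $\gamma_u$ diverges, which gives $\gamma^*=\infty$.

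Let $j_u(x)$ be the level of $\Pi_u(x)$, so that $P(I_{j_u}(x))\le u<P(I_{j_u-1}(x))$. By regularity, $j_u(x)/\log_2(1/u)$ is uniformly bounded for $u\le1/2$. It converges to $1/s(x)$ almost everywhere.

**Frostman null.** For any $Q$, we have $\sum_IP(I)\log_+(Q(I)/P(I))\le1$. Hence
$$\gamma_u\ge\mathbb E_P\Big[\log_+\frac{2^{tj_u(X)}P(\Pi_u(X))}{C}\Big]-1 .$$

For the reverse bound, let $R(x)=\max_{0\le j\le j_u(x)}2^{tj}P(I_j(x))$. This function is at least $1$ and is constant on cells. Put
$$\nu=\sum_{I\in\Pi_u}\frac{P(I)}{R(I)}\,\mu(\cdot\mid I).$$
If a level-$j$ cube $I'$ is a union of cells, then $R\ge2^{tj}P(I')$ on $I'$, so $\nu(I')\le2^{-tj}$. Since $t\le d$, the same bound follows for cubes inside a cell. Thus $\nu+(1-\nu(\mathcal X))\mu$ belongs to $\mathcal P_0^{\rm Fr}$, and $\gamma_u\le\mathbb E_P[\log R(X)]$.

After division by $\log(1/u)$, both integrands are bounded and converge almost everywhere to $(t-s(X))_+/s(X)$. Therefore $\gamma_u\sim\kappa_t\log(1/u)$.

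**Bounded densities.** For every null satisfying Assumption 1, $\gamma_u=d_{\rm KL}(P^{\Pi_u}\parallel\mu)+O(1)$. The Frostman null with $t=d$ is one such null. So all of them have $\gamma_u\sim\kappa_d\log(1/u)$.

**Entropy ball.** Let $k_u=d_{\rm KL}(P^{\Pi_u}\parallel\mu)\le\lambda\mathbb E_P[j_u(X)]=O(\log(1/u))$, and put $w=\min\{1,r/k_u\}$. By convexity, $wP^{\Pi_u}+(1-w)\mu$ lies in the null. Hence
$$\gamma_u\le\log(1/w)\le\log\log(1/u)+O(1).$$

Conversely, fix $\eta>0$. Let $E$ be the union of the cells with $P(I)/\mu(I)\ge u^{-\eta}$. Then $\mu(E)\le u^\eta$, and $\liminf_{u\downarrow0}P(E)\ge\mathbb P_P(d/s(X)-1>\eta)$.

By Fact 2, every null $Q$ satisfies $Q(E)\le(r+\log2)/(\eta\log(1/u))$. Applying Fact 2 again, now on $\Pi_u$, gives
$$\gamma_u\ge P(E)\log\log(1/u)-O(1).$$
Letting $u\downarrow0$ and then $\eta\downarrow0$ shows that $\gamma_u\sim\log\log(1/u)$. $\square$

## Appendix E Auxiliary Lemmas

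**Lemma 1.** *Let $X_1,\dots,X_n$ be i.i.d. from any $P$, and let $g$ be an independent Haar rearrangement. On the set of tuples of distinct points, the law of $(gX_1,\dots,gX_n)$ has a density with respect to $\mu^n$. This density is at most*
$$b^{2n}e^{S_n}=\frac{b^{2n+D_1+\dots+D_n}}{n!}.$$

*Proof.* Call the matrix $T=(\Delta(x_i,x_k))_{i\ne k}$ the *shape* of a tuple. There are countably many shapes. Two tuples have the same shape exactly when some rearrangement maps one to the other. Such a rearrangement can be built level by level, by matching the occupied children of each cube.

By invariance of Haar measure, the law $\nu_T$ of $(gx_1,\dots,gx_n)$ depends only on the shape $T$ of $x$. So the rearranged sample has law $\sum_TP^n(T)\nu_T$. Since $\mu$ is invariant, we also have $\mu^n=\sum_T\mu^n(T)\nu_T$. It remains to bound $P^n(T)/\mu^n(T)$ for shapes with finite entries.

*The denominator.* Suppose that $x_1,\dots,x_{i-1}$ are consistent with $T$, and choose $k<i$ with $T_{ki}=D_i$. The cube $I_{D_i}(x_k)$ has a child containing no earlier point. This is because $T$ is realizable and determines the number of occupied children. Every $x_i$ in that child extends the tuple consistently with $T$. Hence
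$$\mu^n(T)\ge\prod_{i\le n}b^{-D_i-1}.$$

*The numerator.* Let $A$ be the number of permutations of $\{1,\dots,n\}$ that preserve $T$. Relabeling the points produces $n!/A$ distinct shapes of equal probability, so $P^n(T)\le A/n!$.

Consider the tree of occupied cubes, cut at a level where all the points are separated. Each permutation counted by $A$ induces a distinct automorphism of this tree. If the internal nodes have $c_v\le b$ children, then
$$A\le\prod_vc_v!\le b^{\sum_v(c_v-1)}=b^{n-1}.$$
Combining the two bounds proves the lemma. $\square$

**Lemma 2.** *Let $H_j(P)=\sum_{I\in\mathcal D_j}P(I)\log(b^jP(I))$, and let $\widehat P_n$ be the empirical distribution.*

*(i) If $h\ge j+\log_bn$, then $S_n^h\ge nH_j(\widehat P_n)-3\lambda n-2\lambda(b^j-1)$. In particular, $S_n^h\ge-3\lambda n$ when $n\le b^h$.*

*(ii) If $n\le b^h$, then $S_n^h\ge S^h(X_U)-4\lambda n$ for every nonempty $U\subset\{1,\dots,n\}$. Here $S^h(X_U)$ is the statistic of the subsample indexed by $U$.*

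*(iii) If $d_{\rm KL}(P\parallel\mu)=\infty$, then for every $K$ there is $c>0$ such that $\mathbb P_P(S_n<Kn)\le e^{-cn}$ for all large $n$.*

*Proof.* (i) The levels $1,\dots,j$ contribute at least $nj-2(b^j-1)$ to $\sum_k(n-K_{n,k})$.

Now take a cube $I\in\mathcal D_j$ containing $n_I\ge1$ points. At level $j+r$ it contributes at least $(n_I-b^r)_+$. Summing over $1\le r\le\lfloor\log_bn_I\rfloor$ gives at least $n_I\log_bn_I-3n_I$. Add these contributions, multiply by $\lambda$, and use $\log n!\le n\log n$.

(ii) The number of occupied cubes is subadditive over subsamples, and $n!\le2^n|U|!\,(n-|U|)!$. Hence
$$S_n^h\ge S^h(X_U)+S^h(X_{U^c})-n\log2,$$
where an empty sample has statistic $0$. Apply (i) to $X_{U^c}$, and use $\log2\le\lambda$.

(iii) By Fact 2, we can choose $j$ with $H_j(P)\ge K+3\lambda+2$. The function $H_j$ is continuous on a finite simplex. By Hoeffding's inequality, $\mathbb P_P(H_j(\widehat P_n)<H_j(P)-1)$ therefore decays exponentially in $n$. Apply (i). $\square$

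**Lemma 3.** *Let $h<\infty$ and $\Gamma_n=\mathbb E_P[S_n^h]$.*

*(i) For $n\le n'$, we have $\Gamma_{n'}/n'\ge\Gamma_n/n-\log(n'/n)-1$.*

*(ii) For $2\le n\le b^h$,*
$$\mathrm{Var}(S_n^h)\le\min\Big\{\lambda^2n^2\,\mathbb E_P[\Delta(X_1,X_2)^2],\ \ 2\lambda h(\Gamma_n+3\lambda n)+6\lambda^2n\Big\}.$$

*Proof.* For $j\ge1$, put
$$q_j(i)=\mathbb P_P(D_i\ge j)=\sum_{I\in\mathcal D_j}P(I)\big(1-(1-P(I))^{i-1}\big).$$
This sequence is nondecreasing and concave in $i$, with $q_j(1)=0$.

(i) By (1) and the monotonicity of $q_j$, the ratio $(\Gamma_n+\log n!)/n$ is nondecreasing. Now use $\log n-1\le(\log n!)/n\le\log n$.

(ii) The sum $\sum_{j\le h}(n-K_{n,j})$ is symmetric in the observations. Removing $X_n$ decreases it by $D_n\wedge h$. So Fact 3 gives, for any constant $k$,
$$\mathrm{Var}(S_n^h)\le\lambda^2n\,\mathbb E_P[(D_n\wedge h-k)^2].\tag{12}$$
Taking $k=0$ and using $D_n^2\le\sum_{i<n}\Delta(X_i,X_n)^2$ gives the first bound.

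For the second bound, take $k=\lfloor\log_bn\rfloor\le h$. Since $p(1-p)^{n-1}\le1/n$, we have $\mathbb P_P(D_n<j)\le b^j/n$. Hence
$$\mathbb E_P[(k-D_n)_+^2]\le\sum_{r\ge1}(2r-1)2^{1-r}=6 .$$
For the positive part,
$$\mathbb E_P[(D_n\wedge h-k)_+^2]\le h\sum_{k<j\le h}q_j(n).$$
Concavity gives $\mathbb E_P[n-K_{n,j}]=\sum_{i\le n}q_j(i)\ge nq_j(n)/2$. The levels $j\le k$ contribute at least $nk-2n\ge n\log_bn-3n$ to $\sum_j(n-K_{n,j})$. Therefore
$$\Gamma_n\ge-3\lambda n+\frac{\lambda n}2\sum_{k<j\le h}q_j(n).$$
Substituting the last three displays into (12) gives the second bound. $\square$
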